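\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Stwo}{\Sigma_2^{\mathrm{P}}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\poly}{poly}

\title{Beyond the Worst Case: Abductive Auditing of Privacy Leakage\\
in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision leaks a sensitive feature when that feature can be deduced from the outcome and the open profile of an individual. Sonna, Grastien and Benn characterized leakage by abductive explanations under independent features, proved that auditing a model is $\Stwo$-complete, and gave an audit that makes exponentially many SAT calls. We strengthen all three results. Auditing is $\Stwo$-complete already for ReLU networks with two hidden neurons. However, suppose that slight noise is added to the weights of the sensitive feature and to the output biases. Then, for any fixed depth and first-layer width, with high probability one list of polynomially many private profiles supports all the explanations needed to certify a safe model, and an exact audit takes polynomial time. The audit uses no SAT solver and allows dependent features. Neither source of noise can be dropped, and for one hidden layer the exponent is optimal up to a constant factor, under standard complexity assumptions. The main tool is an isolation lemma for $\exists\forall$ conditions, derived from a volume inequality for unions of translates of a convex set.
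\end{abstract}

\section{Introduction}

Automated decisions about loans, benefits and employment are often visible to people other than the applicant. An observer who knows the decision rule and part of the applicant's profile can reason backwards from the outcome. If every profile compatible with the observation has some sensitive property, that property has been disclosed.

\citet{SGB} turned this concern into a formal auditing task. Their Theorem~1 states that an individual is safe exactly when the outcome has a \emph{Leakage-Protected Potentially Applicable Explanation} (LPPAE), a sufficient reason that fits the open profile and avoids the sensitive literal. Their Corollary~2 states that deciding whether a model leaks for somebody is $\Stwo$-complete. Their audit covers the population with LPPAEs in up to $|D|\,2^{|V_O|}$ rounds of SAT calls, where $D$ is the set of outcomes and $V_O$ is the set of open features. They name the cost of the audit and the assumption of independent features as limitations of the framework.

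The cost has two sources. There are exponentially many open profiles to examine, and for each of them an LPPAE must be sought among exponentially many private profiles. As we will see, the problem keeps its full complexity on the smallest networks. We therefore ask whether the hardness is a stable property of such models, or whether it depends on a precise tuning of their parameters.

We answer this question by smoothed analysis. Consider a model on $n$ Boolean features that computes $k$ linear scores and passes them to an $L$-Lipschitz function with $N$ affine pieces. This covers linear classifiers and all ReLU networks with $k$ first-layer neurons. We add noise of magnitude $\sigma$ to only $k+|D|$ parameters, namely the weights of the sensitive feature and the output biases. For a failure probability $0<\eta<1$, put
\begin{equation}\label{eq:Q}
Q=\frac{k\,n\,L\,N\,|D|}{\sigma\eta}.
\end{equation}
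Section~\ref{sec:prelim} describes the setting. We then make three contributions.
\begin{enumerate}
\item We strengthen the \emph{LPPAE characterization}. For independent features, it suffices with probability $1-\eta$ to consider explanations supported by a list of $Q^{O(k)}$ private profiles, fixed before the noise is drawn. Background knowledge given by a suitably ordered decision diagram multiplies the length of the list by the size of the diagram. This holds for one individual (Section~\ref{sec:individual}) and, with more work, for the whole model (Theorem~\ref{thm:main}).
\item We give an \emph{exact audit} that never errs and, with probability $1-\eta$, runs in time $Q^{O(k)}$ times a fixed polynomial in the input length (Sections~\ref{sec:isolation}--\ref{sec:time}).
\item We prove \emph{matching hardness results}. Without noise, the problem is $\Stwo$-complete for two neurons and NP-complete for one (Section~\ref{sec:hard}). With only one of the two sources of noise it remains $\Stwo$-hard. With both, the exponent of $n/\sigma$ cannot be $o(k)$ under the randomized Exponential Time Hypothesis (Section~\ref{sec:optimal}).
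\end{enumerate}

\section{Background}

Abductive explanations are sets of literals that force a decision \citep{INM,DH}. Their use for privacy auditing, including the notions of shield and LPPAE, is due to \citet{SGB}, which is the closest earlier work. Dependencies between features have been studied for the related question of fairness by \citet{SG} and \citet{CB}. We follow the former in representing dependencies by a set of feasible individuals.

Small models can already be hard to explain. \citet{BAZK} showed that minimum sufficient reasons are $\Stwo$-hard for ensembles of five perceptrons, using the generalized subset-sum problem of \citet{Berman}. Our reductions rest on the same idea of encoding a quantified formula in the digits of large weights. When weights are small, dynamic programming over partial sums is a standard remedy, used for perceptrons by \citet{Barcelo}.

Smoothed analysis \citep{ST} measures the cost of an algorithm on an adversarial instance that has been slightly perturbed. \citet{BV} showed that binary optimization problems with pseudo-polynomial algorithms have polynomial smoothed complexity. We borrow their notion of efficiency, a bound polynomial in $1/\eta$ that holds with probability $1-\eta$, and their strategy of refining a rounding until the answer is certified. Their gap estimates concern a single block of variables. Here such estimates handle one open profile at a time, and a union bound over open profiles loses an exponential factor. Lemma~\ref{lem:isolation} avoids this loss. Its geometric ingredient is a monotonicity property of parallel volumes that goes back to \citet{Kneser} and \citet{Stacho}; see \citet[Proposition~2.1]{FM}.

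For unrestricted architectures, \citet{Sol} showed that parameter noise does not make exact ReLU verification tractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our positive result is compatible with this, since its exponent grows with the width of the first layer.

\section{Preliminaries and Description of the Setting}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $V=V_O\cup V_P$ is a set of $n$ Boolean features, split into open and private ones. The sensitive feature is $s\in V_P$.
\item An individual $x=(x_O,x_P)$ is viewed both as a vector in $\{0,1\}^V$ and as a set of literals. It is \emph{sensitive} if $x[s]=1$.
\item $X\subseteq\{0,1\}^V$ is the set of feasible individuals. We assume that it contains a sensitive one. Independence of the features means $X=\{0,1\}^V$.
\item $\Delta:X\to D$ is the decision process, with $|D|\ge2$.
\item A set of literals $XP$ is an \emph{explanation for $d\in D$} if every $x\in X$ with $XP\subseteq x$ has $\Delta(x)=d$.
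\item $\relu(u)=\max(u,0)$, and the maximum of an empty set is $-\infty$.
\end{itemize}

\subsection{Access Levels and Assumptions}

\paragraph{Observer.} The observer knows $X$ and $\Delta$, and sees $x_O$ and $\Delta(x)$.

\begin{definition}[Leakage]
A \emph{shield} for a sensitive $x\in X$ is an $x'\in X$ with $x'_O=x_O$, $x'[s]=0$ and $\Delta(x')=\Delta(x)$. There is \emph{leakage for $x$} if $x$ has no shield. The \emph{Leaking Problem} asks whether there is leakage for some sensitive individual.
\end{definition}

\paragraph{Auditor.} The auditor receives $X$ as an ordered binary decision diagram (OBDD) with $b$ nodes that tests the open features before the private ones. Independent features give $b=1$. One-hot encodings of open or private attributes, together with any fixed number of clauses linking the two profiles, give $b=O(n)$. The auditor receives $\Delta$ in the following form, and $|I|$ denotes the total length of the input.

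\begin{definition}[Score model]
A \emph{score model of width $k$} is a decision process
\[
\Delta(x)=\arg\max_{d\in D}\ \big(f_d(Wx)+\beta_d\big),
\]
with ties broken by a fixed order. Here $W\in[-1,1]^{k\times n}$ and $\beta$ are rational. The functions $f_d:\R^k\to\R$ can be evaluated in polynomial time at rational points and are $L$-Lipschitz for the maximum norm, where $L\ge1$ is a known integer. Moreover, $\R^k$ is covered by $N$ closed convex polyhedra, called \emph{pieces}, on each of which every $f_d$ is affine.
\end{definition}

A linear classifier with $k$ classes has $L=N=1$. Consider next a ReLU network with weights in $[-1,1]$ and $\ell$ hidden layers of at most $w$ neurons, the first of which has $k$ neurons. We take $W$ to be its first weight matrix and absorb the hidden biases into the $f_d$. Then $L\le w^\ell$. Each hidden layer cuts every existing piece by at most $w$ hyperplanes of $\R^k$, so $N\le(w+1)^{k\ell}$. For one hidden layer, $L\le k$ and $N\le2^k$.

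\begin{definition}[Perturbation]
Let $0<\sigma\le1$. The \emph{$\sigma$-perturbation} of a score model adds independent noise, uniform on $[-\sigma,\sigma]$, to the $k$ entries in column $s$ of $W$ and to the biases $\beta_d$.
\end{definition}

All other parameters stay adversarial. As in \citet{BV}, an algorithm reads the bits of a perturbed parameter as it needs them.

\subsection{Abductive Explanations under Background Knowledge}

When features are dependent, an explanation may avoid the sensitive literal and still imply it through a proxy \citep{SG}. We exclude this by naming a feasible profile that satisfies the explanation.

\begin{definition}[Supported LPPAE]
Let $x\in X$ be sensitive and let $p$ be a private profile. An explanation $XP$ for $\Delta(x)$ is an \emph{LPPAE for $x$ supported by $p$} if $p[s]=0$, $(x_O,p)\in X$ and $XP\subseteq(x_O,p)$.
\end{definition}

For independent features, a consistent $XP$ has a support exactly when its open part lies in $x_O$ and it omits the sensitive literal. This is the original definition. Shrinking an explanation to a minimal one preserves its support, so our existence statements also hold for minimal explanations. In this language, the argument for Theorem~1 of \citet{SGB} gives the following.

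\begin{lemma}\label{lem:support}
A sensitive $x$ has an LPPAE supported by $p$ iff $(x_O,p)$ is a shield for $x$.
\end{lemma}
\begin{proof}
If $XP$ is supported by $p$, then $(x_O,p)$ is feasible, is not sensitive, and receives $\Delta(x)$ because it contains $XP$. Conversely, the set of all literals of a shield is an LPPAE supported by its private profile.
\end{proof}

\section{Privacy Leakage Audit for One Individual}\label{sec:individual}

Lemma~\ref{lem:support} leaves up to $2^{|V_P|-1}$ candidate supports. This section replaces them by a short list.

\subsection{Running Examples}

\begin{example}
The tutor example of \citet{SGB} is a linear classifier. It grants a supplement iff
\[
\mathit{Exp}+2\,\mathit{PhD}+\mathit{Hours}+3\,\mathit{Sick}>5/2,
\]
where the first two features are open and $\mathit{Sick}$ is sensitive. A sick tutor has a shield iff the tutor is a PhD student. The single profile $\neg\mathit{Sick}\wedge\mathit{Hours}$ supports an LPPAE for every such tutor.
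\end{example}

\begin{example}\label{ex:equal}
Let $y$ and $z$ be integers written with $j$ open and $j$ private bits respectively. A network with two neurons accepts iff
\[
\relu(y-z-2^js)+\relu(z-y-2^js)<1/2,
\]
that is, iff $s=1$ or $y=z$. There is no leakage, but the only shield for the open profile $y$ has $z=y$. All $2^j$ supports are needed.
\end{example}

In Example~\ref{ex:equal}, every shield wins its decision by an exponentially small margin once the weights are scaled into $[-1,1]$. We now show that small margins are the only obstacle to a short list.

\subsection{Margins and Rounding}\label{sec:round}

From now on $W$ and $\beta$ are the parameters of the audited model, after any perturbation. For $d\in D$ and $x\in X$, define
\begin{align*}
M_d(u)&=f_d(u)+\beta_d-\max_{d'\ne d}\big(f_{d'}(u)+\beta_{d'}\big), \qquad m_d(x)=M_d(Wx),\\
c_d(x)&=\max\{m_d(x') : x'\in X,\ x'_O=x_O,\ x'[s]=0\}.
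\end{align*}
If $m_d(x)>0$ then $\Delta(x)=d$, and if $\Delta(x)=d$ then $m_d(x)\ge0$. Hence a sensitive $x$ with decision $d$ has a shield if $c_d(x)>0$, and has none if $c_d(x)<0$.

Let $\eps\le1$ be a power of two and put $\gamma=\eps/(4nL)$. Round each entry of $W$ to a multiple of $\gamma$, with error at most $\gamma$. Round each $\beta_d$ to a rational, with error at most $\eps/4$. A tilde marks the quantities of the rounded model. Each value $f_d(Wx)+\beta_d$ moves by at most $Ln\gamma+\eps/4=\eps/2$, so
\begin{equation}\label{eq:round}
|\tilde m_d(x)-m_d(x)|\le\eps\qquad\text{for all $d$ and $x$.}
\end{equation}

Let $q(y)$ be the OBDD node reached after reading the open profile $y$. Write $\tilde W_O$ and $\tilde W_P$ for the open and private columns of $\tilde W$. For each node $q$ reached in this way and each $i\in\{0,1\}$, define the \emph{tables}
\[
Y_q=\{\tilde W_O\,y : q(y)=q\},\qquad
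Z_q^i=\{\tilde W_P\,p : p\text{ is accepted from }q,\ p[s]=i\}.
\]
Every sum of distinct columns of $\tilde W$ lies in the grid $\gamma\mathbb Z^k\cap[-3n,3n]^k$, which has at most
\[
H_\eps=(25n^2L/\eps)^k
\]
points. To compute a table, scan the relevant features in the order of the OBDD. Maintain the reachable pairs (node, partial sum), with one partial assignment for each pair. There are at most $bH_\eps$ pairs at any step. All tables, with one representative profile per entry, are therefore obtained in time $\poly(|I|,H_\eps)$.

\subsection{A Short List of Supports}

\begin{definition}[Support list]
The list $\LL_\eps$ consists of the representatives of the entries of all the tables $Z_q^0$.
\end{definition}

The list has at most $bH_\eps$ members. Its construction uses neither $\beta$ nor column $s$ of $W$, so it does not depend on the noise. By construction,
\begin{equation}\label{eq:rep}
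\begin{gathered}
\text{for every $x'\in X$ with $x'[s]=0$ there is $p\in\LL_\eps$}\\
\text{such that $(x'_O,p)\in X$ and $\tilde W(x'_O,p)=\tilde Wx'$.}
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:individual}
Let $x\in X$ be sensitive.
\begin{enumerate}
\item[(a)] If $c_{\Delta(x)}(x)>2\eps$, then $x$ has an LPPAE supported in $\LL_\eps$.
\item[(b)] With probability at least $1-|D|\eps/\sigma$ over the $\sigma$-perturbation, there is no leakage for $x$ iff $x$ has an LPPAE supported in $\LL_\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $d=\Delta(x)$, let $x'$ attain $c_d(x)$, and take $p$ from \eqref{eq:rep}. Applying \eqref{eq:round} twice gives $m_d(x_O,p)\ge m_d(x')-2\eps>0$. So $(x_O,p)$ is a shield, and Lemma~\ref{lem:support} applies.

(b) By (a) and Lemma~\ref{lem:support}, the equivalence can fail only if $0\le c_d(x)\le2\eps$ for some $d$. Given all other parameters, $c_d(x)$ is either $-\infty$ or $\beta_d$ plus a constant. Each $d$ thus contributes probability at most $2\eps/(2\sigma)$.
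\end{proof}

\section{Privacy Leakage Audit for the Whole Decision Process}

A union bound over open profiles in Theorem~\ref{thm:individual} would require an exponentially small $\eps$, so the whole model needs a different argument. We first locate the worst-case hardness. We then show that the verdict is governed by a single number, which noise keeps away from zero. Finally, we present the audit, bound its cost, and prove that the result is tight.

\subsection{Computational Complexity}\label{sec:hard}

In all our reductions the features are independent. Consider a formula $\exists y\,\forall z'\,\varphi(y,z')$, where $\varphi$ is a circuit of $J$ binary NAND gates and gate $J$ is the output. Deciding such formulas is $\Stwo$-complete. Call $y$ \emph{winning} if $\varphi(y,z')=1$ for all $z'$.

\begin{lemma}\label{lem:encode}
Let $1\le h\le J+1$ and $B=4^{\lceil(J+1)/h\rceil}$. Let $z$ consist of $z'$ and $2J$ further bits. One can construct in polynomial time integer affine forms $e_1,\dots,e_h$ in $(y,z)$ such that:
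\begin{enumerate}
\item[(i)] their coefficients and their values at Boolean points are less than $B$ in absolute value;
\item[(ii)] $y$ is winning iff no $z$ makes all the forms vanish;
\item[(iii)] if $h=1$, then every $y$ admits a $z$ with $e_1(y,z)\in\{0,-1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give gate $j$ an output bit $g_j$ and a slack bit $g'_j$. If its input bits are $\lambda_j$ and $\mu_j$, put $r_j=\lambda_j+\mu_j+2g_j-g'_j-2$. Some value of $g'_j$ gives $r_j=0$ iff $g_j$ is the NAND of $\lambda_j$ and $\mu_j$. Put also $r_0=-g_J$.

Split $r_0,\dots,r_J$ into $h$ consecutive blocks of at most $\lceil(J+1)/h\rceil$ terms. Let $e_i$ be the sum of block $i$ with weights $1,4,16,\dots$. All coefficients and values of the $r_j$ lie in $[-3,3]$, which gives (i). If a block has a nonzero term, the first such term is not divisible by $4$, and so $e_i\ne0$. Hence all forms vanish only when the gate bits are correct and the output is $0$, and in that case suitable slack bits make them vanish. This gives (ii). For $h=1$, correct gate and slack bits give $e_1=-g_J$, which is (iii).
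\end{proof}

Let $\mathcal N_h$ be the network with open features $y$, private features $z$ and $s$, and $2h$ hidden neurons, which outputs $1$ iff
\begin{equation}\label{eq:net}
\sum_{i=1}^h\Big[\relu\Big(\frac{e_i}{2B}-s\Big)+\relu\Big(-\frac{e_i}{2B}-s\Big)\Big]<\frac1{4B}.
\end{equation}
The left side is $0$ when $s=1$, and is $\sum_i|e_i|/(2B)$ when $s=0$. So every sensitive individual is accepted, and any other individual is accepted iff all forms vanish. By Lemma~\ref{lem:encode}(ii), \emph{$\mathcal N_h$ leaks iff some $y$ is winning}.

\begin{theorem}\label{thm:hard}
For independent features and binary decisions, the Leaking Problem is $\Stwo$-complete for networks with two hidden neurons. It is NP-complete for networks with one hidden neuron and for linear classifiers. With three classes, it is $\Stwo$-complete for linear classifiers.
\end{theorem}
\begin{proof}
Membership in $\Stwo$ follows from the definition of leakage, and $\mathcal N_1$ gives hardness for two neurons. For three classes, use the scores $1/(4B)$ and $\pm e_1/(2B)-s$. The first class is chosen exactly when $\mathcal N_1$ accepts, so the same reduction applies.

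A binary model that is linear or has one hidden neuron is a monotone function of the scalar $Wx$. If $x$ has a shield, it therefore has one whose private profile maximizes or minimizes $W_P\,p$ subject to $p[s]=0$. Testing these two profiles decides leakage for $x$, so the problem is in NP. For hardness, take a Subset Sum instance $(\alpha,T)$ and let $s$ be the only private feature. Accept iff $\alpha\cdot y+s-T>1/2$, a rule that one neuron also computes. A sensitive individual has no shield iff $\alpha\cdot y=T$.
\end{proof}

\subsection{From Individual Margins to a Model-Level Margin}\label{sec:isolation}

\begin{definition}[Leakage margin]
The \emph{leakage margin} of a score model is
\[
G=\max_{d\in D}\ \max_{x\in X,\ x[s]=1}\ \min\{m_d(x),\,-c_d(x)\}.
\]
\end{definition}

\begin{lemma}\label{lem:sign}
If $G>0$, the model leaks. If $G<0$, every sensitive $x$ has $c_{\Delta(x)}(x)\ge|G|$, and the model does not leak.
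\end{lemma}
\begin{proof}
If $G>0$, a maximizing pair has $m_d(x)>0$ and $c_d(x)<0$, so $x$ receives $d$ and has no shield. If $G<0$ and $d=\Delta(x)$, then $m_d(x)\ge0>G$, which forces $-c_d(x)\le G$.
\end{proof}

We want to show that $|G|$ is unlikely to be small. The difficulty is that the values of the sensitive column that cause leakage form a union of exponentially many sets, whose boundary could be very large. On one piece, however, these sets are translates of a single convex set. The next lemma controls such unions. It is a local form of the classical inequality for parallel volumes \citep{Kneser,Stacho,FM}, and we adapt the usual nearest-point argument.

\begin{lemma}\label{lem:shrink}
Let $Z\subset\R^k$ be finite, and let $K\subseteq[-\rho,\rho]^k$ be compact and convex with $0\in K$. If $a$ is uniform on $[-\sigma,\sigma]^k$ and $0<\theta<1$, then
\[
\Pr[a\in Z+K]-\Pr[a\in Z+(1-\theta)K]\le k\theta\,(1+\rho/\sigma).
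\]
\end{lemma}
\begin{proof}
Let $\|v\|_K=\inf\{\lambda\ge0:v\in\lambda K\}\in[0,\infty]$. This gauge is Borel, positively homogeneous and subadditive, and $\|v\|_K\le1$ iff $v\in K$. Enumerate $Z$ as $z_1,z_2,\dots$. Partition $Z+K$ into cells $U_i$ by assigning $v$ to the least index $i$ that minimizes $\|v-z_i\|_K$. For $v\in U_i$ put
\[
T(v)=z_i+(1-\theta)(v-z_i)\in Z+(1-\theta)K.
\]
Since $v-T(v)=\theta(v-z_i)$, subadditivity gives, for every $j$,
\[
\|T(v)-z_j\|_K\ \ge\ \|v-z_j\|_K-\theta\|v-z_i\|_K\ \ge\ (1-\theta)\|v-z_i\|_K=\|T(v)-z_i\|_K .
\]
The second inequality is strict for $j<i$. Hence $T(U_i)\subseteq U_i$. It follows that $T$ is injective and multiplies volumes by $(1-\theta)^k\ge1-k\theta$.

The map $T$ moves each coordinate by at most $\theta\rho$. Let $U$ be the set of $v\in Z+K$ with $\|v\|_\infty\le\sigma-\theta\rho$. Then $T(U)\subseteq[-\sigma,\sigma]^k$, and therefore
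\[
\Pr[a\in Z+(1-\theta)K]\ \ge\ \Pr[a\in U]-k\theta\ \ge\ \Pr[a\in Z+K]-k\theta\rho/\sigma-k\theta .
\]
\end{proof}

A second difficulty is that the set of translates itself changes with the bias, because shields appear and disappear. This change is monotone, and it telescopes when we average over the bias. In the next lemma the universal quantifier is represented by the numbers $c$, which are arbitrary. The bound does not depend on how many of them there are.

\begin{lemma}[Isolation]\label{lem:isolation}
Let $C\subseteq[-R,R]^k$ be nonempty, compact and convex, and let $M:C\to\R$ be continuous and concave. Let $S$ be a finite set of pairs $(u,c)$ with $u\in\R^k$ and $c\in\R\cup\{-\infty\}$. Let $a$ be uniform on $[-\sigma,\sigma]^k$, and let $t$ be independent of $a$ and uniform on an interval of length $2\sigma$. Put
\[
g=\max\big\{\min\{M(u+a)-t,\ t-c\} : (u,c)\in S,\ u+a\in C\big\}
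\]
and $\kappa=k(1+2R/\sigma)$. Then $\Pr[\,|g|<\delta\,]\le4\sqrt{\kappa\delta/\sigma}$ for every $\delta>0$.
\end{lemma}
\begin{proof}
We may assume $\kappa\delta\le\sigma$. We separate the two roles of $t$ by defining
\[
\pi(\tau,\lambda)=\Pr_a\big[\exists(u,c)\in S:\ c\le\tau,\ u+a\in C,\ M(u+a)\ge\lambda\big].
\]
Let $M$ attain its maximum $\mu$ at $v^*$. We claim that, for all $\tau$, all $\lambda<\mu$ and all $\lambda'>\lambda$,
\begin{equation}\label{eq:level}
\pi(\tau,\lambda)-\pi(\tau,\lambda')\le\kappa\theta,\qquad\text{where }\theta=\frac{\lambda'-\lambda}{\mu-\lambda}.
\end{equation}
This is trivial if $\theta\ge1$. Otherwise put
\[
K=\{v-v^* : v\in C,\ M(v)\ge\lambda\},\qquad Z=\{v^*-u : (u,c)\in S,\ c\le\tau\}.
\]
Then $\pi(\tau,\lambda)=\Pr[a\in Z+K]$. The set $v^*+(1-\theta)K$ lies in $C$, and by concavity $M\ge\theta\mu+(1-\theta)\lambda=\lambda'$ on it. Hence $\pi(\tau,\lambda')\ge\Pr[a\in Z+(1-\theta)K]$. Lemma~\ref{lem:shrink} with $\rho=2R$ proves \eqref{eq:level}.

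For fixed $t$, we have $\Pr_a[g\ge-\delta]=\pi(t+\delta,t-\delta)$ and $\Pr_a[g\ge\delta]=\psi(t)$, where $\psi(t)=\pi(t-\delta,t+\delta)$. Since $\psi(t+2\delta)=\pi(t+\delta,t+3\delta)$,
\[
\Pr_a[-\delta\le g<\delta]=\big[\pi(t+\delta,t-\delta)-\pi(t+\delta,t+3\delta)\big]+\big[\psi(t+2\delta)-\psi(t)\big].
\]
We average each bracket over $t$.

For the first, put $r=\mu-t+\delta$. If $r<0$, both of its terms are zero. If $r>0$, then by \eqref{eq:level} it is at most $\min\{1,4\kappa\delta/r\}\le\sqrt{4\kappa\delta/r}$. As $r$ is uniform on an interval of length $2\sigma$, the mean of this bracket is at most
\[
\frac1{2\sigma}\int_0^{2\sigma}\sqrt{4\kappa\delta/r}\;dr=\sqrt{8\kappa\delta/\sigma}.
\]

For the second, $0\le\psi\le1$, so shifting the interval of integration by $2\delta$ increases the integral of $\psi$ by at most $2\delta$. The mean is thus at most $\delta/\sigma\le\sqrt{\kappa\delta/\sigma}$. Finally, $\sqrt8+1<4$.
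\end{proof}

\begin{theorem}\label{thm:margin}
For every score model, every set $X$ containing a sensitive individual and every $\delta>0$, the $\sigma$-perturbation satisfies
\[
\Pr[\,|G|<\delta\,]\le\frac{9\,|D|\,N\sqrt{kn\delta}}{\sigma}.
\]
\end{theorem}
\begin{proof}
All vectors $Wx$ lie in $[-R,R]^k$ with $R=n+1$. Intersect each piece with this cube and discard the empty ones. For a decision $d$ and a piece $C$, let $g_{d,C}$ be the maximum of $\min\{m_d(x),-c_d(x)\}$ over the sensitive $x\in X$ with $Wx\in C$. Then $G$ equals one of the at most $|D|N$ numbers $g_{d,C}$.

Fix $d$ and $C$, and condition on all biases other than $\beta_d$. The function
\[
M(v)=f_d(v)-\max_{d'\ne d}\big(f_{d'}(v)+\beta_{d'}\big)
\]
is now fixed. On $C$ it is a minimum of affine functions, hence concave. Let $W^0$ be the unperturbed matrix, let $a$ be the noise in column $s$, and put $t=-\beta_d$. With each sensitive $x\in X$ associate the pair
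\[
u=W^0x,\qquad c=\max\{M(W^0x') : x'\in X,\ x'_O=x_O,\ x'[s]=0\}.
\]
These pairs depend on neither $a$ nor $t$. We have $Wx=u+a$, whereas $Wx'=W^0x'$ whenever $x'[s]=0$. Therefore $m_d(x)=M(u+a)-t$ and $-c_d(x)=t-c$.

So $g_{d,C}$ is the variable $g$ of Lemma~\ref{lem:isolation}, with $\kappa\le k(2n+3)/\sigma\le5kn/\sigma$. This gives $\Pr[\,|g_{d,C}|<\delta\,]\le4\sqrt{5kn\delta}/\sigma\le9\sqrt{kn\delta}/\sigma$. A union bound over $d$ and $C$ completes the proof.
\end{proof}

\subsection{Auditing the Decision Process}

The leakage margin of the rounded model can be read from the tables of Section~\ref{sec:round}:
\begin{equation}\label{eq:Gtilde}
\tilde G=\max_{d,\,q}\ \max_{u\in Y_q,\ v\in Z_q^1}\ \min\Big\{\tilde M_d(u+v),\ -\max_{v'\in Z_q^0}\tilde M_d(u+v')\Big\}.
\end{equation}
Algorithm~\ref{alg:audit} refines the rounding until the sign of $G$ is certain. It does not need to know $\sigma$, $\eta$ or the pieces.

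\begin{algorithm}[ht]
\caption{Leakage Audit with a Support List}\label{alg:audit}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a score model $\Delta$ and an OBDD for $X$
\FOR{$\eps=1,\ 1/2,\ 1/4,\ \dots$}
\STATE Round $W$ and $\beta$, and build the tables $Y_q$, $Z_q^0$, $Z_q^1$
\STATE Compute $\tilde G$ by \eqref{eq:Gtilde}
\IF{$\tilde G>\eps$}
\STATE \textbf{return} ``leakage'' and the individual that represents a maximizing $(q,u,v)$
\ELSIF{$\tilde G<-\eps$}
\STATE \textbf{return} ``no leakage'' and the list $\LL_\eps$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
If Algorithm~\ref{alg:audit} returns an individual, there is leakage for that individual. If it returns a list, every sensitive individual has an LPPAE supported in that list. It stops no later than the first round with $\eps<|G|/2$.
\end{lemma}
\begin{proof}
Suppose that $\tilde G>\eps$. The returned $x$ has $\tilde m_d(x)>\eps$ and $\tilde c_d(x)<-\eps$ for some $d$. By \eqref{eq:round}, $m_d(x)>0$ and $c_d(x)<0$, so $x$ has no shield.

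Suppose that $\tilde G<-\eps$. Let $x$ be sensitive and let $d=\Delta(x)$. Then $\tilde m_d(x)\ge-\eps>\tilde G$, which forces $\tilde c_d(x)\ge-\tilde G>\eps$. By \eqref{eq:rep}, the maximum $\tilde c_d(x)$ is attained at some $(x_O,p)\in X$ with $p\in\LL_\eps$. By \eqref{eq:round}, $m_d(x_O,p)>0$, so this individual is a shield and Lemma~\ref{lem:support} applies.

Finally, \eqref{eq:round} gives $|\tilde G-G|\le\eps$. Hence $\eps<|G|/2$ implies $|\tilde G|>\eps$.
\end{proof}

\subsection{Algorithmic Complexity of the Audit}\label{sec:time}

We can now state the main theorem. The constants in the $O$-notation are absolute.

\begin{theorem}\label{thm:main}
Consider a score model of width $k$ and an OBDD for $X$ with $b$ nodes that tests the open features first. Let $Q$ be as in \eqref{eq:Q}. There is a list $\LL$ of at most $b\,Q^{O(k)}$ private profiles, independent of the noise, such that with probability at least $1-\eta$ over the $\sigma$-perturbation both of the following hold.
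\begin{enumerate}
\item[(a)] The perturbed model is free of leakage iff every sensitive individual has an LPPAE supported in $\LL$.
\item[(b)] Algorithm~\ref{alg:audit} stops within time $Q^{O(k)}\poly(|I|)$.
\end{enumerate}
The algorithm stops with probability one and never returns a wrong answer.
\end{theorem}
\begin{proof}
Put
\[
\delta=\frac1{kn}\Big(\frac{\sigma\eta}{9|D|N}\Big)^2\ \ge\ \frac1{81Q^2}.
\]
Let $\eps$ be the power of two in $[\delta/4,\delta/2)$, and let $\LL=\LL_\eps$. Then $H_\eps=Q^{O(k)}$, which bounds the length of the list. By Theorem~\ref{thm:margin}, $|G|\ge\delta$ with probability at least $1-\eta$. Assume this event.

If the model is free of leakage, Lemma~\ref{lem:sign} gives $G\le-\delta$, and then $c_{\Delta(x)}(x)\ge\delta>2\eps$ for all sensitive $x$ at once. Theorem~\ref{thm:individual}(a) supplies their LPPAEs. The converse is Lemma~\ref{lem:support}. This proves (a).

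By Lemma~\ref{lem:correct}, the algorithm stops at precision $\eps$ or earlier. It thus runs $O(\log Q)$ rounds, each of cost at most $\poly(|I|,H_\eps)$. This proves (b). The last sentence follows from Lemma~\ref{lem:correct}, since Theorem~\ref{thm:margin} implies $\Pr[G=0]=0$.
\end{proof}

Substituting the bounds on $L$ and $N$ from Section~\ref{sec:prelim} gives the following.

\begin{corollary}\label{cor:nets}
With probability at least $1-\eta$, and up to a factor $\poly(|I|)$, the audit of a $\sigma$-perturbed model takes time
\begin{itemize}
\item $(kn/(\sigma\eta))^{O(k)}$ for linear classifiers with $k$ classes;
\item $2^{O(k^2)}(n|D|/(\sigma\eta))^{O(k)}$ for ReLU networks with one hidden layer of $k$ neurons;
\item $(w+1)^{O(k^2\ell)}(n|D|/(\sigma\eta))^{O(k)}$ for ReLU networks with $\ell$ hidden layers of at most $w$ neurons, the first of which has $k$ neurons.
\end{itemize}
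For fixed $k$ and $\ell$, all three bounds are polynomial.
\end{corollary}

\subsection{Optimality}\label{sec:optimal}

The randomized Exponential Time Hypothesis (ETH) asserts that, for some $\zeta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\zeta v})$. By the sparsification lemma of \citet{IPZ}, it implies the same statement for formulas with $O(v)$ clauses. Below, an algorithm \emph{succeeds} if, for every instance, it answers the Leaking Problem for the perturbed model correctly within the stated time with probability at least $2/3$.

\begin{theorem}\label{thm:optimal}
Consider binary networks with one hidden layer of $k$ neurons, weights in $[-1,1]$ and independent features.
\begin{enumerate}
\item[(a)] Under randomized ETH, no algorithm succeeds in time $F(k)(n/\sigma)^{o(k)}\poly(|I|)$, for any function $F$. This holds even if all weights and biases are perturbed.
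\item[(b)] Suppose that only column $s$ is perturbed, or only the output biases. Then no algorithm succeeds in polynomial time unless $\Stwo\subseteq\mathrm{BPP}$, even for $k=2$ and $\sigma=1/20$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we build a network whose answer is the same for every value of the noise. A reduction can then draw the noise itself and run the supposed algorithm.

\emph{(a)} Take $\mathcal N_h$ with $k=2h$, and put $\sigma=1/(50knB)$. The two sides of \eqref{eq:net} are the two output scores, and they always differ by at least $1/(4B)$. Before the perturbation, each activation is at most $1/2$. If every parameter moves by at most $\sigma$, each activation moves by at most $(n+1)\sigma$. Each output score then moves by at most
\[
k\big[(1+\sigma)(n+1)\sigma+\sigma/2\big]+\sigma\ \le\ 6kn\sigma\ <\ \frac1{8B}.
\]
So no decision changes.

Now let $\varphi(y)$ be a 3-CNF with $v$ variables and $O(v)$ clauses, and with no universal variables. Then $J$ and $n$ are $O(v)$. For fixed $k$ and large $v$ we get $n/\sigma=2^{O(v/k)}$, with a constant independent of $k$. The perturbed network leaks iff $\varphi$ is satisfiable. For any $\zeta>0$, a large enough even $k$ would therefore decide satisfiability in time $O(2^{\zeta v})$.

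\emph{(b), noise in column $s$ only.} In $\mathcal N_1$, the pre-activations of a sensitive individual remain below $1/2-19/20<0$, and other individuals are unaffected. So no decision changes, and the reduction of Theorem~\ref{thm:hard} applies.

\emph{(b), noise in the biases only.} Take $h=1$ and $e=e_1$ in Lemma~\ref{lem:encode}. Add a private bit $z_0$, and add $\log_2B$ open bits that encode an integer $A\in\{0,\dots,B-1\}$. Put $E=e+s-2Bz_0$. Since $|E|<3B$,
\[
\relu(3B+A-E)+\relu(2E)=3B+A+|E|.
\]
Divide both pre-activations by $4B$, which brings the weights into $[-1,1]$. Let $f_0$ be the sum of the two neurons, and put $f_1=0$, $\beta_0=0$ and $\beta_1=7/8$. Break ties towards $0$. After the perturbation, $\beta_1-\beta_0\in(3/4,1)$, and the network accepts iff
\[
A+|E|<\theta,\qquad\text{where }\theta=4B(\beta_1-\beta_0)-3B\in(0,B).
\]
We show that, for every such $\theta$, it leaks iff some $y$ is winning.

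A rejected sensitive individual always has a shield. Indeed, set $s=0$ and $z_0=1$ and keep the other bits. Then $|E|$ becomes $2B-e$, which exceeds both possible earlier values, $|e+1|$ and $2B-e-1$.

An accepted sensitive individual has $A<\theta$. If its $y$ is not winning, some $z$ gives $e=0$, and this $z$ with $s=z_0=0$ is a shield. So the network does not leak when no $y$ is winning.

If $y$ is winning, then $e(y,\cdot)$ never vanishes, and by Lemma~\ref{lem:encode}(iii) some $z$ gives $e=-1$. Take this $z$ with $s=1$, $z_0=0$ and $A=\lceil\theta\rceil-1$. This individual has $E=0$ and is accepted. Every non-sensitive individual with the same open profile has $|E|\ge1$, so $A+|E|\ge\theta$ and it is rejected. Hence the network leaks.
\end{proof}

\section{Discussion}

We compare the audit with the earlier one, interpret the noise, and list what remains open.

\subsection{Comparison with Auditing by Covering}

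The audit of \citet{SGB} removes the individuals covered by one LPPAE in each round. It remains exponential under noise. Take the majority function of $2j+1$ open features, with threshold $j+1/2$ and weight $0$ on $s$. No decision changes for $\sigma\le1/10$, and the model does not leak. An explanation whose open part fits a profile with exactly $j+1$ ones must contain all of these ones, so it covers no other such profile. Covering therefore takes at least $\binom{2j+1}{j}$ rounds. Algorithm~\ref{alg:audit} takes polynomial time on the same instances, because one support can serve exponentially many explanations.

\subsection{The Role of the Noise}

Theorem~\ref{thm:main} certifies the perturbed model. By Theorem~\ref{thm:hard}, an equally fast exact audit of every unperturbed model would imply $\mathrm P=\mathrm{NP}$. The result says that hard instances are rare in every small neighborhood of the parameter space.

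It also suggests a procedure: the owner draws the noise, audits the resulting model, and deploys it if it passes. The architecture is unchanged, and a decision can change only if its margin is at most $2(L+1)\sigma$. Finite precision suffices. Rounding the noise with error at most $\delta/(8L)$ moves $G$ by at most $\delta/2$, so $O(\log Q)$ random bits per parameter give the same time bound with probability $1-\eta$.

\subsection{Limitations and Future Work}

Our results are theoretical, and we have not optimized the constant in the exponent. The time bound holds with high probability, and we do not claim it in expectation. Theorem~\ref{thm:margin} allows arbitrary dependencies between features, but the short list and the algorithm use the OBDD. Some restriction on $X$ is unavoidable for efficient auditing: a constant decision process with background knowledge $s\vee\neg\varphi(y,z')$ leaks iff $\exists y\,\forall z'\,\varphi$. We leave open the case of smooth activations, the necessity of the factor $2^{O(k^2)}$ in Corollary~\ref{cor:nets}, and observers who settle for a likely guess.

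\section{Conclusion}

Exact auditing of privacy leakage is $\Stwo$-complete already for two neurons. For networks of fixed depth and first-layer width, this hardness disappears under a small perturbation of the sensitive weights and the output biases. With high probability, a safe model is then certified by explanations drawn from one short list of private profiles, and either the list or an exposed individual is found in polynomial time, also in the presence of background knowledge.

\end{document}
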